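\documentclass[a4paper,10pt]{article}

\usepackage{a4wide,amsthm,amsmath,amsfonts}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{A Two-Sided Discrepancy Principle that is Optimal\\ up to a Constant for Every Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The discrepancy principle chooses a smoothing parameter by comparing the distance between the empirical and the fitted distribution function with a distribution-free threshold. In kernel density estimation, the usual versions need a threshold tuned to the smoothness of the density in order to attain the best rate, and they are inconsistent for some densities. We show that both defects disappear if the comparison is made on all partitions of the line into intervals, and if residuals that are too small count against an estimate just like residuals that are too large. The resulting criterion is distribution-free and involves neither the kernel nor the bandwidth. For every density and every sample size, its minimizer has an $L_1$-risk within a constant factor of that of the best bandwidth. There is no remainder term, and the kernel may be selected at the same time from an infinite-dimensional class. The main step is an inequality that holds for every data set without ties. The same criterion also tunes the taut string estimator as well as the best tube radius in hindsight, up to a constant factor and a term of order $n^{-1/2}$.
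\end{abstract}

\section{Introduction}

We ask whether the right amount of smoothing for a density estimate can be found from its residuals alone, by a distribution-free goodness-of-fit statistic that does not know how the estimate was produced. We show that, up to a constant factor in the $L_1$-risk, this is possible for every density.

Let $X_1,\dots,X_n$ be iid with Lebesgue density $f$, distribution $P$ and distribution function $F$. We write $P_n$ and $F_n$ for the empirical counterparts. A {\em kernel} is a function $K\in L_1(\R)$ with $\int K=1$. With $K_h(u):=h^{-1}K(u/h)$, the kernel density estimator with bandwidth $h>0$ is
$$\hat f_{K,h}(x):=(K_h*P_n)(x)=\frac1n\sum_{i=1}^nK_h(x-X_i).$$
The classical {\em discrepancy principle} takes $h$ to be a solution of
\begin{align}
d(F_n,K_h*F_n)=t_n, \label{classical}
\end{align}
where $d$ is the Kolmogorov distance or a Kuiper distance and the threshold $t_n$ is non-random.

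The principle goes back to \citet{Mor66}. It entered density estimation through the theory of ill-posed problems \citep{VapSte78,Vap98} and through the Data Approximation approach of \citet{Dav95}. A systematic analysis of (\ref{classical}) was given by \citet{Mil11}, and it shows the following difficulties. Thresholds of order $n^{-1/2}$, which correspond to tests of fixed level, asymptotically undersmooth smooth densities; see also \citet{HjoWal01}. The larger threshold of \citet{EggLaR96} restores the best rate, but it is designed for one particular degree of smoothness. Finally, every threshold that decays like a power of $n$ can lead to an inconsistent estimate if the density has a sufficiently sharp peak \citep[Theorem 2.3 and Example 2.1]{Mil11}. Mildenberger therefore advises against general use of the method.

We keep the idea that the residuals should be as large as the noise, but we impose it locally. For $g\in L_1(\R)$, let
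$$\nu_g(B):=P_n(B)-\int_Bg(x)\,dx$$
be the {\em residual measure}. For an interval $I$ containing $N_I$ observations, put
\begin{align*}
d_I(g):=\sup_{J\subset I\text{ interval}}|\nu_g(J)|,\qquad
\bar d_I(g):=\frac{2}{N_I(N_I+1)}\sum_{X_i,X_j\in I,\ X_i\le X_j}\big|\nu_g([X_i,X_j])\big|,
\end{align*}
with $\bar d_I(g):=0$ if $N_I=0$. Thus $d_I$ is the Kuiper distance on $I$, and $\bar d_I\le d_I$ is obtained by replacing the supremum by a mean. By a {\em partition} we mean a locally finite partition $\cI$ of $\R$ into intervals $(x,y]\cap\R$ with $-\infty\le x<y\le\infty$. Its {\em noise level} is
$$s(\cI):=\sum_{I\in\cI}\sqrt{P_n(I)/n}.$$
Fix constants $0<a\le1\le A$. The {\em two-sided discrepancy} $\Delta(g)$ is the smallest $\delta\ge0$ such that, for all partitions $\cI$,
\begin{align}
\sum_{I\in\cI}d_I(g)&\le A\,s(\cI)+\delta, \label{upper}\\
\sum_{I\in\cI}\bar d_I(g)&\ge a\,s(\cI)-\delta. \label{lower}
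\end{align}
For $\cI=\{\R\}$ and $\delta=0$, condition (\ref{upper}) is the acceptance region of a Kuiper test. Condition (\ref{lower}) objects to estimates that fit the data too well. The {\em two-sided discrepancy principle} selects from a given family of estimates one that minimizes $\Delta$ up to an error of at most $n^{-1/2}$. Such an estimate always exists, and our results hold for every measurable choice.

Our main result is that, for suitable absolute constants $a$ and $A$, the selected kernel estimator satisfies
\begin{align}
\E\|\hat f_{\hat K,\hat h}-f\|_1\le C\inf_{K,h}\E\|\hat f_{K,h}-f\|_1\qquad\text{for all $f$ and all $n$.} \label{main}
\end{align}
The candidates may be all bandwidths for one kernel, or all bandwidths and all kernels whose weighted total variation is below a given bound. The constant $C$ depends only on this bound.

Bandwidth selectors that are within a constant factor of the best $L_1$-risk for all densities were first constructed by \citet{DevLug96,DevLug97}; see also \citet{DevLug01}. Their method splits the sample and compares the candidates with each other on Yatracos sets. Its asymptotic factor $3$ is much smaller than our $C$. On the other hand, its finite-sample bounds contain an additive term of order at least $\sqrt{\log n/n}$, which grows with the combinatorial complexity of the kernels. The rules of \citet{GolLep11} and \citet{LacMasRiv17} also compare candidates with each other, and they use penalties computed from the kernel and the bandwidth. In contrast, $\Delta$ assesses each candidate separately, on the sample to which it was fitted, and without any measure of its complexity. To our knowledge, no rule of this kind was known to satisfy (\ref{main}), even asymptotically and for a single kernel.

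Residual-based rules have been analyzed in white noise and regression models, where they adapt over a restricted range of smoothness \citep{BlaHofRei18,CelWah21}. The idea that residuals should resemble noise in more than their overall size is used in numerical inverse problems, for instance by \citet{HanKilKje06}. Local upper bounds on the residuals of a density estimate appear in \citet{DavKov04} and \citet{LiMunSieWal20}.

In Section 2 we prove that the true density has a discrepancy of order $n^{-1/2}$. Section 3 contains the deterministic inequality on which (\ref{main}) rests, followed by (\ref{main}) itself and by consistency for all densities. In Section 4 we show that, for smooth densities, the selected bandwidth has the optimal order and $\Delta$ is equivalent to the $L_1$-error at all bandwidths simultaneously. Section 5 applies the same criterion to a nonlinear estimator, the taut string. Limitations are discussed in Section 6.

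\section{The discrepancy of the true density}

We assume throughout that there are no ties, which is true almost surely. Two elementary facts will be used repeatedly.

\begin{lemma}\label{basic}
\begin{enumerate}
\item For $g,\tilde g\in L_1(\R)$ we have $|\Delta(g)-\Delta(\tilde g)|\le\|g-\tilde g\|_1$.
\item If every interval of the partition $\cI$ meets at most $k$ intervals of the partition $\cJ$, then $s(\cJ)\le\sqrt k\,s(\cI)$. In particular, $n^{-1/2}\le s(\cI)\le\sqrt{|\cI|/n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Replacing $g$ by $\tilde g$ changes $d_I$ and $\bar d_I$ by at most $\int_I|g-\tilde g|$.\\
2. The noise level of the common refinement is at least $s(\cJ)$ because the square root is subadditive. It is at most $\sqrt k\,s(\cI)$ by the Cauchy--Schwarz inequality.
\end{proof}

Suppose that $g$ is a probability density with distribution function $G$. Splitting off a part of an interval that contains no observations does not change $s(\cI)$ and cannot decrease $\sum d_I(g)$. Hence both (\ref{upper}) and (\ref{lower}) reduce to the finitely many ways of cutting the ordered sample into groups. In (\ref{upper}), each group contributes the Kuiper distance on its convex hull, and each remaining gap contributes its mass under $g$. It follows that $\Delta(g)$ is a function of $G(X_1),\dots,G(X_n)$ only, and that it can be computed from these numbers by dynamic programming in $O(n^2)$ steps. In particular, the distribution of $\Delta(f)$ is the same for all $f$.

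A supremum over all partitions might be expected to cost a logarithmic factor. For example, the $2$-variation of the empirical process is of order $\log\log n$ \citep{Qia98}. No such factor appears here, because a partition that isolates an atypical interval also has to pay for the remaining intervals. The next lemma makes this precise. A {\em dyadic block} is a set of integers of the form $Q=\{k2^j+1,\dots,(k+1)2^j\}$.

\begin{lemma}\label{tree}
Let $N$ be a power of $2$ and let $E_1,\dots,E_N$ be independent. For each dyadic block $Q\subset\{1,\dots,N\}$, let $\eta_Q$ be a function of $(E_i)_{i\in Q}$ with $\E\exp(\eta_Q/\sqrt{|Q|})\le1/10$. Let $\Psi$ be the maximum of $\sum_{Q\in\mathcal Q}\eta_Q$ over all decompositions $\mathcal Q$ of $\{1,\dots,N\}$ into dyadic blocks. Then $\E\exp(\Psi/\sqrt N)\le1/2$.
\end{lemma}
\begin{proof}
Let $\Psi_Q$ be the corresponding maximum for the block $Q$. We show by induction that $\E\exp(\Psi_Q/\sqrt{|Q|})\le1/2$, which is clear for $|Q|=1$. If $Q$ has the halves $Q_1$ and $Q_2$, then $\Psi_Q=\max\{\eta_Q,\Psi_{Q_1}+\Psi_{Q_2}\}$. Independence and Jensen's inequality give
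$$\E e^{\Psi_Q/\sqrt{|Q|}}\le\frac1{10}+\prod_{i=1}^2\Big(\E e^{\Psi_{Q_i}/\sqrt{|Q_i|}}\Big)^{1/\sqrt2}\le\frac1{10}+2^{-\sqrt2}<\frac12.$$
\end{proof}

\begin{theorem}\label{null}
There are absolute constants $a_0,A_0,C_0>0$ such that for $a\le a_0$ and $A\ge A_0$, for every density $f$ and every $n$,
$$\Prob\big(\Delta(f)>C_0t/\sqrt n\big)\le C_0e^{-t}\qquad(t\ge0).$$
\end{theorem}
\begin{proof}
Let $E_1,E_2,\dots$ be iid standard exponential with partial sums $S_k$. We may assume that $F(X_{(i)})=S_i/S_{n+1}$ for the order statistics $X_{(i)}$. Put
$$Z_{ij}:=j-i+1-(S_j-S_i)\quad(i\le j),\qquad \zeta_k:=E_k\,|1-n/S_{n+1}|.$$
Then, for $i\le j\le n$,
\begin{align}
\big|n\nu_f([X_{(i)},X_{(j)}])-Z_{ij}\big|\le\sum_{k=i}^j\zeta_k,\qquad\text{and}\qquad\sum_{k=1}^n\zeta_k\le\zeta:=|S_{n+1}-n|. \label{coupling}
\end{align}
Since $\E e^{u(E_1-1)}\le e^{u^2}$ for $|u|\le1/2$, we have
\begin{align}
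\E\exp\big(|S_q-q|/(2\sqrt q)\big)\le2e^{1/4}<3\qquad(q\ge1). \label{mgf}
\end{align}

Let $N$ be the power of $2$ with $n<N\le2n$. Given a partition $\cI$, the ranks of the observations in $I\in\cI$ form a set $J_I$ of $N_I$ consecutive integers. We decompose each $J_I$, and also $\{n+1,\dots,N\}$, into its maximal dyadic blocks. For a set of $m$ consecutive integers there are at most two such blocks of each size, so the square roots of their sizes sum to at most $7\sqrt m$. Moreover, the largest block has more than $m/4$ elements. Since $\sqrt{N-n}\le\sqrt n\le ns(\cI)$, we obtain a decomposition $\mathcal Q$ of $\{1,\dots,N\}$ with
\begin{align}
\sum_{Q\in\mathcal Q}\sqrt{|Q|}\le14\,ns(\cI). \label{fourteen}
\end{align}

{\em The upper condition.} Let $W_Q:=E_{\min Q}+|\sum_{k\in Q}(1-E_k)|$. By (\ref{mgf}) and the Cauchy--Schwarz inequality, $\E\exp(W_Q/(4\sqrt{|Q|}))\le3$. So Lemma \ref{tree} applies to $\eta_Q=W_Q/4-4\sqrt{|Q|}$, and we call the resulting maximum $\Psi_1$. If $N_I=0$, then $\nu_f(I)\le0$. If $J_I=\{i,\dots,j\}$, then $\nu_f(I)\le\nu_f([X_{(i)},X_{(j)}])$ and
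$$Z_{ij}=E_i+\sum_{k=i}^j(1-E_k)\le\sum_{Q\in\mathcal Q,\,Q\subset J_I}W_Q.$$
Because $\nu_f(\R)=0$, it follows from (\ref{coupling}) and (\ref{fourteen}) that, for all $\cI$ simultaneously,
$$n\sum_{I\in\cI}|\nu_f(I)|=2n\sum_{I\in\cI}\nu_f(I)^+\le2\sum_{Q\in\mathcal Q}W_Q+2\zeta\le448\,ns(\cI)+8\Psi_1+2\zeta.$$
The supremum defining $d_I$ may be restricted to intervals of the form $(x,y]$, and each of these cuts $I$ into at most three pieces. Applying the last inequality to such refinements and using Lemma \ref{basic}, we obtain (\ref{upper}) for $g=f$, $A\ge A_0:=448\sqrt3$ and $n\delta=8\Psi_1^++2\zeta$.

{\em The lower condition.} Let $\beta>0$. Call a dyadic block $Q$ of size $q$ {\em bad} if $|Z_{ij}|<\beta\sqrt q$ for more than half of the $q(q+1)/2$ pairs $i\le j$ in $Q$. By Stirling's formula, the density of $S_k$ is bounded by $k^{-1/2}$. Hence $\Prob(|Z_{ij}|<\beta\sqrt q)\le2\beta\sqrt{q/(j-i)}$ for $i<j$. For $i=j$ we have $Z_{ii}=1$, so this probability is at most $\beta\sqrt q$. The expected number of such pairs is therefore at most $5\beta q^2$, and Markov's inequality gives $\Prob(Q\text{ is bad})\le20\beta$.

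Consequently, there is an absolute constant $\beta\in(0,1)$ for which Lemma \ref{tree} applies to $\eta_Q=(168\,\mathbb I(Q\text{ is bad})-3)\sqrt{|Q|}$. Call the resulting maximum $\Psi_2$. By (\ref{fourteen}),
$$\sum_{Q\in\mathcal Q\text{ bad}}\sqrt{|Q|}\le\tfrac14ns(\cI)+\Psi_2^+.$$
Let $Q_I$ be a largest block in $J_I$. It satisfies $\sqrt{|Q_I|}\ge\sqrt{N_I}/2$ and contains at least a sixteenth of the pairs $i\le j$ in $J_I$. If $Q_I$ is not bad, the mean of $|Z_{ij}|$ over all pairs in $J_I$ is thus at least $\beta\sqrt{|Q_I|}/32$. With (\ref{coupling}) we get
$$n\sum_{I\in\cI}\bar d_I(f)\ge\frac\beta{32}\Big(\tfrac12ns(\cI)-\sum_{Q\in\mathcal Q\text{ bad}}\sqrt{|Q|}\Big)-\zeta\ge\frac\beta{128}\,ns(\cI)-\Psi_2^+-\zeta.$$
This is (\ref{lower}) for $a\le a_0:=\beta/128$ and $n\delta=\Psi_2^++\zeta$.

Altogether $n\Delta(f)\le8\Psi_1^++\Psi_2^++2\zeta$. By Lemma \ref{tree} and (\ref{mgf}), each of these terms divided by $\sqrt n$ has an exponential tail, uniformly in $n$.
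\end{proof}

Together with the first part of Lemma \ref{basic}, this yields a lower confidence bound for the error of an arbitrary estimator.

\begin{corollary}\label{certificate}
Let $\delta_{n,\alpha}$ be the $(1-\alpha)$-quantile of $\Delta(f)$, which does not depend on $f$. With probability at least $1-\alpha$,
$$\|g-f\|_1\ge\Delta(g)-\delta_{n,\alpha}\qquad\text{for all }g\in L_1(\R).$$
If $a\le a_0$ and $A\ge A_0$, then $\delta_{n,\alpha}\le C_0\log(C_0/\alpha)/\sqrt n$.
\end{corollary}

\section{Optimality and consistency}

We now prove a converse of Corollary \ref{certificate} for kernel estimators. For $L\ge1$, let $\cK_L$ be the set of all right-continuous kernels of bounded variation with
$$\int(1+|u|)^3\,|dK|(u)\le L.$$
These kernels satisfy $|K(u)|\le L(1+|u|)^{-3}$ and hence $\|K\|_1\le L$. They need not be symmetric, nonnegative or of finite order. For large $L$ the class contains the uniform, Epanechnikov, Gaussian and Laplace kernels, and any given kernel in the Schwartz space. In this section, $C$ denotes constants that depend only on $L$, $a$ and $A$ and may change from line to line.

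Let $\cG_h$ be the partition into the cells $(jh,(j+1)h]$, $j\in\mathbb Z$, and put
$$\sigma(h):=s(\cG_h)=\sum_{I\in\cG_h}\psi(P_n(I)),\qquad\text{where }\psi(p):=\min\{p,\sqrt{p/n}\}.$$
The function $\psi$ is concave and subadditive, and $\psi(tp)\le\sqrt t\,\psi(p)$ for $0\le t\le1$. The quantity $\sigma(h)$ plays the role of the stochastic error at bandwidth $h$. It is used only in the analysis. Up to and including Theorem \ref{determ}, the observations are arbitrary distinct real numbers.

\begin{lemma}\label{smooth}
For $g\in L_1(\R)$, $K\in\cK_L$ and $h>0$,
$$\|K_h*\nu_g\|_1\le2L\big(\Delta(g)+A\sigma(h)\big).$$
\end{lemma}
\begin{proof}
The function $\omega(t):=\int|\nu_g((x,x+t])|\,dx$ is subadditive. For $t\le h$, the interval $(x,x+t]$ is covered by the cell of $\cG_h$ containing $x$ and by its right neighbor, so $\omega(t)\le2h\sum_{I\in\cG_h}d_I(g)$. With (\ref{upper}) it follows that
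$$\omega(h|v|)\le2h(1+|v|)\big(\Delta(g)+A\sigma(h)\big)\qquad(v\in\R).$$
For all but countably many $u$ we have $K(u)=-\int\operatorname{sign}(v)\,\mathbb I(u\text{ lies between $0$ and }v)\,dK(v)$. Hence $\|K_h*\nu_g\|_1\le h^{-1}\int\omega(h|v|)\,|dK|(v)$, which gives the assertion.
\end{proof}

Consider two estimates $g=\hat f_{K,h}$ and $\tilde g=\hat f_{\tilde K,H}$. Since convolutions commute,
\begin{align}
g-\tilde g=K_h*\nu_{\tilde g}-\tilde K_H*\nu_g. \label{commute}
\end{align}
This use of commutativity is borrowed from \citet{GolLep11}. Lemma \ref{smooth} now bounds $\|g-\tilde g\|_1$ in terms of the two discrepancies, $\sigma(h)$ and $\sigma(H)$. The following lemma removes $\sigma(h)$ from this bound, and it is the reason why no penalty is needed. It says that an undersmoothed estimate can be recognized from its own residuals.

\begin{lemma}\label{overfit}
Let $g=\hat f_{K,h}$ and $\tilde g=\hat f_{\tilde K,H}$ with $K,\tilde K\in\cK_L$ and $h,H>0$. Then
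$$\sigma(h)\le C\rho,\qquad\text{where }\rho:=\Delta(g)+\Delta(\tilde g)+\sigma(H).$$
\end{lemma}

The idea is as follows. Apart from a term of small total variation, the residual of $g$ does not accumulate over distances much longer than $h$. On an interval of $M$ bandwidths it is typically no larger than on one bandwidth, while the noise level is larger by the factor $\sqrt M$. For large $M$ this violates (\ref{lower}). The lengths of the intervals have to be adapted to regions with few observations, and clusters of observations have to be controlled by (\ref{upper}).

\begin{proof}
If $h\ge H$, then $\sigma(h)\le\sqrt2\sigma(H)$ by Lemma \ref{basic}. So let $h<H$, and put $D:=\lfloor H/h\rfloor$ and $b:=H/D$. Then $h\le b<2h$, and Lemma \ref{basic} gives $\sigma(h)\le\sqrt3\sigma(b)$. Each {\em coarse cell} $B_l:=(lH,(l+1)H]$ is the union of $D$ {\em fine cells} $I_j:=(jb,(j+1)b]$.

{\em Step 1: local noise levels.} With $\kappa_k:=\max\{1,|k|\}$, define
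$$p_l:=P_n(B_l),\qquad\pi_l:=\frac1D\sum_{k\in\mathbb Z}\kappa_k^{-3}p_{l+k},\qquad\tau_l:=\max\Big\{\sqrt{\frac{\pi_l}n},\frac1n\Big\},\qquad V:=\sum_l\frac{p_l}{n\tau_l}.$$
Note that $\pi_l>0$, $p_l/D\le\pi_l$ and $\psi(\pi_l)=\pi_l/(n\tau_l)\le\tau_l$. The pointwise bound on $\tilde K$ gives $|\tilde g|\le LD\pi_l/H$ on $B_l$, so that
\begin{align}
\int_{I_j}|\tilde g|\le L\pi_l\qquad\text{for }I_j\subset B_l. \label{envelope}
\end{align}
Let $V_1:=D\sum_l\psi(p_l/D)$ and $V_2:=D\sum_l\psi(\pi_l)$. The properties of $\psi$ imply $\sigma(b)\le V_1$ and $V_2\le V_1\sum_k\kappa_k^{-3/2}\le7V_1$. Together with the Cauchy--Schwarz inequality, they also give
$$V_1\le D\sum_l\sqrt{\frac{p_l}{D\pi_l}}\;\psi(\pi_l)\le\sqrt{VV_2}\le\sqrt{7VV_1}.$$
Hence $\sigma(b)\le7V$, and it suffices to prove $V\le C\rho$. We may assume that $\rho\le V$.

{\em Step 2: sparse families of intervals.} Let $\mathcal F$ be a finite family of disjoint intervals $(x,y]$, each contained in a coarse cell, and let $k_l$ of them lie in $B_l$. We can complete $\mathcal F$ to a partition that cuts each $B_l$ into at most $2k_l+1$ pieces. Its noise level is at most $\sum_l\sqrt{(2k_l+1)p_l/n}\le\sigma(H)+\sum_l\sqrt{2k_lp_l/n}$. By (\ref{upper}) and the Cauchy--Schwarz inequality,
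\begin{align}
\sum_{I\in\mathcal F}\big(d_I(g)+d_I(\tilde g)\big)\le C\rho+C\Big(V\sum_lk_l\tau_l\Big)^{1/2}. \label{sparse}
\end{align}

{\em Step 3: the residual at most observations.} By (\ref{commute}), we have $\nu_g=\mu+w(x)\,dx$, where
$$\mu:=\nu_{\tilde g}-(K_h*\nu_{\tilde g})(x)\,dx,\qquad w:=\tilde K_H*\nu_g.$$
Lemma \ref{smooth} gives $\|w\|_1\le C\rho$. Since $\int K=1$,
$$\mu((-\infty,x])=\int K(u)\,\big\{\nu_{\tilde g}((-\infty,x])-\nu_{\tilde g}((-\infty,x-hu])\big\}\,du,$$
and the same holds with $(-\infty,x)$ in place of $(-\infty,x]$ on both sides. Up to sign, the term in braces is the $\nu_{\tilde g}$-measure of an interval with endpoints $x$ and $x-hu$. If $x\in I_j$, this interval can meet $I_{j+k}$ only if $|u|\ge|k|-1$, because $h\le b$. As $\int_{|u|\ge|k|-1}|K(u)|\,du\le L\kappa_k^{-2}$, we obtain for $x\in I_j$
\begin{align}
\max\big\{|\mu((-\infty,x])|,\,|\mu((-\infty,x))|\big\}\le z_j:=L\sum_k\kappa_k^{-2}d_{I_{j+k}}(\tilde g). \label{zj}
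\end{align}
By (\ref{upper}) and Step 1, $\sum_jz_j\le5L(\Delta(\tilde g)+A\sigma(b))\le CV$.

Let $T,M\ge1$. These numbers will be chosen at the end, and until then the constants $C$ do not depend on them. Call a fine cell $I_j\subset B_l$, and every observation in it, {\em exceptional} if $z_j>T\tau_l$. Let $k_l$ be the number of exceptional cells in $B_l$, and let $p_l^*$ be their total mass under $P_n$. Then $\sum_lk_l\tau_l\le CV/T$. In particular, there are only finitely many exceptional cells. By (\ref{envelope}), $P_n(I_j)\le L\pi_l+d_{I_j}(\tilde g)$. Using $\pi_l/(n\tau_l)\le\tau_l$, $n\tau_l\ge1$ and (\ref{sparse}), we find
\begin{align}
V^*:=\sum_l\frac{p_l^*}{n\tau_l}\le L\sum_lk_l\tau_l+\sum_{I_j\text{ exceptional}}d_{I_j}(\tilde g)\le C\big(T^{-1/2}V+\rho\big). \label{vstar}
\end{align}

{\em Step 4: a partition on which the fit is too good.} Let $m_l:=\lceil Mn^2\tau_l^2\rceil\le2Mn^2\tau_l^2$. Going from left to right, cut each $B_l$ into $\lfloor np_l/m_l\rfloor$ {\em full} intervals with exactly $m_l$ observations and at most one {\em remainder} with fewer. Call the resulting partition $\cJ$. Every $J\in\cJ$ inside $B_l$ has $\sqrt{N_J}\ge N_J/\sqrt{m_l}$, so
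\begin{align}
s(\cJ)\ge\sum_l\frac{p_l}{\sqrt{m_l}}\ge\frac V{\sqrt{2M}}. \label{gain}
\end{align}
Put $\theta:=a/(4A)$, and call a full interval {\em regular} if at most a fraction $\theta$ of its observations is exceptional. We bound $\sum_J\bar d_J(g)$ separately for the three types of intervals.

The remainders belong to a partition that cuts each coarse cell into at most two pieces. By (\ref{upper}), they contribute at most $\Delta(g)+\sqrt2A\sigma(H)\le C\rho$.

The number $k_l'$ of full intervals in $B_l$ that are not regular is at most $np_l^*/(\theta m_l)$. Hence $\sum_lk_l'\tau_l\le V^*/(\theta M)$. By (\ref{sparse}), these intervals contribute at most $C\rho+C\sqrt{VV^*/M}$.

Now let $J\subset B_l$ be regular. At most a fraction $2\theta$ of the intervals $[X_i,X_{i'}]\subset J$ has an exceptional endpoint. For the others, (\ref{zj}) gives $|\nu_g([X_i,X_{i'}])|\le2T\tau_l+\int_J|w|$. Therefore
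$$\bar d_J(g)\le2T\tau_l+\int_J|w|+2\theta d_J(g).$$
There are at most $np_l/m_l$ regular intervals in $B_l$. By (\ref{upper}), their total contribution is at most
$$\frac{2TV}M+\|w\|_1+2\theta\big(As(\cJ)+\rho\big)\le\frac{2TV}M+C\rho+\frac a2s(\cJ).$$

On the other hand, (\ref{lower}) states that $\sum_J\bar d_J(g)\ge as(\cJ)-\rho$. We conclude that
$$\frac a2s(\cJ)\le\frac{2TV}M+C\sqrt{\frac{VV^*}M}+C\rho.$$
Multiplying by $\sqrt M$ and inserting (\ref{vstar}) and (\ref{gain}) yields
$$\frac a{2\sqrt2}V\le\Big(\frac{2T}{\sqrt M}+CT^{-1/4}\Big)V+C\sqrt{V\rho}+C\sqrt M\rho.$$
We choose first $T$ and then $M$, depending only on $L$, $a$ and $A$, such that the term in parentheses is at most $a/4$. Since $\rho\le\sqrt{V\rho}$, this leaves $V\le C\sqrt{V\rho}$, and hence $V\le C\rho$.
\end{proof}

The next theorem requires no assumption on how the data were generated. In the language of Data Approximation, $f$ may be any density that is an adequate model for the data, in the sense that $\Delta(f)$ is small.

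\begin{theorem}\label{determ}
Let $X_1,\dots,X_n$ be any distinct real numbers. For all $K,\tilde K\in\cK_L$ and $h,H>0$:
\begin{enumerate}
\item $\|\hat f_{K,h}-\hat f_{\tilde K,H}\|_1+\sigma(h)\le C\big(\Delta(\hat f_{K,h})+\Delta(\hat f_{\tilde K,H})+\sigma(H)\big)$.
\item For every density $f$,
\begin{align}
\|\hat f_{K,h}-f\|_1+\sigma(h)\le C\big(\Delta(\hat f_{K,h})+\Delta(f)+\|\hat f_{\tilde K,H}-f\|_1+\sigma(H)\big). \label{converse}
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
1. Apply Lemma \ref{smooth} to both terms in (\ref{commute}), and then use Lemma \ref{overfit}.\\
2. This follows from the first part, the triangle inequality and the bound $\Delta(\hat f_{\tilde K,H})\le\Delta(f)+\|\hat f_{\tilde K,H}-f\|_1$ from Lemma \ref{basic}.
\end{proof}

We return to iid observations and show that the term $\sigma(H)$ in (\ref{converse}) is dominated by the risk at bandwidth $H$. Lower bounds of this type are familiar from the $L_1$ theory \citep{DevGyo85}, and the bound of order $n^{-1/2}$ is due to \citet{Dev89}. We include a proof because we need uniformity in $f$, $n$, $h$ and $K$.

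\begin{lemma}\label{risk}
For every density $f$, every $n$, every $K\in\cK_L$ and every $h>0$,
$$n^{-1/2}\le\E\sigma(h)\le C\,\E\|\hat f_{K,h}-f\|_1.$$
\end{lemma}
\begin{proof}
The first inequality is part of Lemma \ref{basic}. Write $r:=\E\|\hat f_{K,h}-f\|_1$, and let $\varphi$, $\varphi_n$ and $\varphi_K$ be the Fourier transforms of $P$, $P_n$ and $K$. Choose $t$ with $|\varphi(t)|=1/2$. Then $r\ge\E|\varphi_K(ht)\varphi_n(t)-\varphi(t)|$. If $|\varphi_K(ht)|\le1/2$, Jensen's inequality gives $r\ge1/4$. Otherwise, since centering at most doubles the first absolute moment, $r\ge\E|Y|/4$ for $Y:=\varphi_n(t)-\varphi(t)$. We have $\E|Y|^2=3/(4n)$ and $\E|Y|^4\le C/n^2$, and H\"older's inequality gives $\E|Y|\ge(\E|Y|^2)^{3/2}(\E|Y|^4)^{-1/2}$. In both cases $n^{-1/2}\le Cr$.

For fixed $x$, let $Y_i:=K_h(x-X_i)$, and let $\varepsilon_i$ be independent random signs. Khinchin's inequality and symmetrization give
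$$\frac1{\sqrt2}\,\E\Big(\sum_iY_i^2\Big)^{1/2}\le\E\Big|\sum_i\varepsilon_iY_i\Big|\le2n\,\E|\hat f_{K,h}(x)-f(x)|+\sqrt n\,|(K_h*f)(x)|.$$
Integrating over $x$, we obtain
\begin{align}
\E\int\frac1n\Big(\sum_iK_h(x-X_i)^2\Big)^{1/2}dx\le\sqrt2\,(2r+Ln^{-1/2})\le Cr. \label{square}
\end{align}

Let $\gamma:=1/(2L)$. The total variation of $K$ is at most $L$ and $\|K\|_1\ge1$, so $\gamma\sum_{U\in\cG_\gamma}\inf_U|K|\ge1/2$. The cells outside $[-2L,2L]$ contribute at most $\int_{|u|\ge2L}|K|\le1/4$ to this expression, and there are at most $10L^2$ other cells. Hence $|K|\ge1/(20L)$ on some interval of length $\gamma$. The integral in (\ref{square}) is therefore at least
$$\frac1{20Lh}\int\sqrt{P_n((x,x+\gamma h])/n}\;dx=\frac1{20Lh}\int_0^{\gamma h}s(x+\cG_{\gamma h})\,dx\ge\frac{\gamma\,\sigma(h)}{20\sqrt2\,L},$$
where $x+\cG_{\gamma h}$ is the shifted grid and the last step uses Lemma \ref{basic}.
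\end{proof}

For the rest of this section and in Section 4, we fix $a\le a_0$ and $A\ge A_0$.

\begin{theorem}\label{oracle}
Let $\mathcal C$ be any nonempty subset of $\cK_L\times(0,\infty)$, and let $(\hat K,\hat h)\in\mathcal C$ satisfy
$$\Delta(\hat f_{\hat K,\hat h})\le\inf_{(K,h)\in\mathcal C}\Delta(\hat f_{K,h})+n^{-1/2}.$$
Put $r_n:=\inf_{(K,h)\in\mathcal C}\E\|\hat f_{K,h}-f\|_1$. There is a constant $C$, depending only on $L$, $a$ and $A$, such that for every density $f$ and every $n\ge1$:
\begin{enumerate}
\item $\E\|\hat f_{\hat K,\hat h}-f\|_1\le Cr_n$.
\item $\Prob\big(\|\hat f_{\hat K,\hat h}-f\|_1+\sigma(\hat h)>C(r_n+t/\sqrt n)\big)\le Ce^{-t}$ for all $t\ge0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{risk}, $r_n>0$. Choose a non-random $(\tilde K,H)\in\mathcal C$ with risk at most $2r_n$, and put
$$\Omega:=\|\hat f_{\tilde K,H}-f\|_1+\sigma(H).$$
Lemma \ref{basic} gives $\Delta(\hat f_{\hat K,\hat h})\le\Delta(\hat f_{\tilde K,H})+n^{-1/2}\le\Delta(f)+\Omega$. Inequality (\ref{converse}) holds for all pairs $(K,h)$ at once, and so
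$$\|\hat f_{\hat K,\hat h}-f\|_1+\sigma(\hat h)\le C\big(\Delta(f)+\Omega\big).$$
By Lemma \ref{risk} and Theorem \ref{null}, $\E\Omega\le Cr_n$ and $\E\Delta(f)\le Cn^{-1/2}\le Cr_n$. This proves the first assertion. Changing one observation changes $\Omega$ by at most $(2L+2)/n$. The bounded differences inequality \citep{McD89} therefore gives
\begin{align}
\Prob\big(\Omega>\E\Omega+t/\sqrt n\big)\le\exp\big(-t^2/(2(L+1)^2)\big). \label{mcd}
\end{align}
Combining this with Theorem \ref{null} proves the second assertion.
\end{proof}

To bound $r_n$, note that $\hat f_{K,h}-K_h*f=K_h*\nu_f$. Lemma \ref{smooth}, Theorem \ref{null} and Jensen's inequality then show that
\begin{align}
\E\big(\|\hat f_{K,h}-f\|_1+\sigma(h)\big)\le\|K_h*f-f\|_1+C\sum_{I\in\cG_h}\psi(P(I)). \label{biasvar}
\end{align}

\begin{corollary}\label{consistent}
Suppose that $\mathcal C$ contains $\{K\}\times(0,\infty)$ for some $K$. Then, for every density $f$, we have $\|\hat f_{\hat K,\hat h}-f\|_1\longrightarrow0$ almost surely.
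\end{corollary}
\begin{proof}
For fixed $h$, the sum in (\ref{biasvar}) tends to $0$ as $n\to\infty$ by dominated convergence. Also, $\|K_h*f-f\|_1\to0$ as $h\to0$. Hence $r_n\to0$. Now apply the second part of Theorem \ref{oracle} with $t=2\log n$ and the Borel--Cantelli lemma.
\end{proof}

\begin{example}
Let $f(x)=\varepsilon x^{\varepsilon-1}$ on $(0,1]$ with $0<\varepsilon<1$, and let $K$ be the Epanechnikov kernel. By Example 2.1 of \citet{Mil11}, the rule (\ref{classical}) is inconsistent for $\varepsilon<1/2$ if $t_n=cn^{-1/2}$, and for $\varepsilon<2/5$ if $t_n=cn^{-2/5}$. Since $\int|f(x+t)-f(x)|\,dx\le2|t|^\varepsilon$, the right-hand side of (\ref{biasvar}) is $O(h^\varepsilon+(nh)^{-1/2})$ for $h\le1$. The two-sided principle therefore has a risk of order at most $n^{-\varepsilon/(2\varepsilon+1)}$ for every $\varepsilon$.
\end{example}

\section{Rates for smooth densities}

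In this section $K\in\cK_L$ is a fixed kernel of order $\ell\ge1$. This means that $u^\ell K(u)$ is integrable and that the $\ell$-th moment is the first moment of positive order that does not vanish. We take $\mathcal C=\{K\}\times(0,\infty)$, and we assume that $f$ lies in the Sobolev space $W^{\ell,1}$ of functions with integrable weak derivatives up to order $\ell$.

In this setting, the rule (\ref{classical}) with $t_n=cn^{-\gamma}$, $0<\gamma<1/2$, gives a bandwidth of the optimal order $n^{-1/(2\ell+1)}$ only for $\gamma=\ell/(2\ell+1)$ \citep[Theorem 3.3]{Mil11}. The two-sided principle finds this order without being told $\ell$. Moreover, the discrepancy then describes the whole error curve.

\begin{theorem}\label{rates}
Let $f\in W^{\ell,1}$ with $\int x^2f(x)\,dx<\infty$. Then, almost surely:
\begin{enumerate}
\item $0<\liminf_{n\to\infty}n^{1/(2\ell+1)}\hat h\le\limsup_{n\to\infty}n^{1/(2\ell+1)}\hat h<\infty$.
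\item For all sufficiently large $n$,
$$\tfrac12\Delta(\hat f_{K,h})\le\|\hat f_{K,h}-f\|_1\le C\Delta(\hat f_{K,h})\qquad\text{for all }h>0,$$
where $C$ depends only on $L$, $\ell$, $a$ and $A$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $h_n:=n^{-1/(2\ell+1)}$, so that $h_n^\ell=(nh_n)^{-1/2}$, and write $e(h):=\|\hat f_{K,h}-f\|_1+\sigma(h)$. The positive constants $c_1,c_2,c_3$ may depend on $f$ and $K$. By Theorem \ref{null} and the Borel--Cantelli lemma, $\Delta(f)=O(n^{-1/2}\log n)=o(h_n^\ell)$ almost surely. By (\ref{upper}), the same holds for $d_\R(f)$.

We first bound $e(h)$ from below. There are $t_0,c>0$ such that $|\varphi(t)|\ge1/2$ and $|1-\varphi_K(t)|\ge ct^\ell$ on $[0,t_0]$. Evaluating the Fourier transform of $K_h*f-f$ at $t_0/\max\{1,h\}$ and using Lemma \ref{smooth}, we get
\begin{align}
c_1\min\{h,1\}^\ell\le\|K_h*f-f\|_1\le C\big(e(h)+\Delta(f)\big). \label{large}
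\end{align}
The density $f$ is bounded, and each cell of $\cG_h$ has empirical mass at most $\|f\|_\infty h+d_\R(f)$. Therefore
\begin{align}
e(h)\ge\sigma(h)\ge\big(n(\|f\|_\infty h+d_\R(f))\big)^{-1/2}. \label{small}
\end{align}
For an upper bound, let $h\le1$ and $I_j=(jh,(j+1)h]$. The Cauchy--Schwarz inequality gives
\begin{align}
\sum_j\psi(P(I_j))\le n^{-1/2}\Big(\sum_jP(I_j)(1+j^2h^2)\Big)^{1/2}\Big(\sum_j\frac1{1+j^2h^2}\Big)^{1/2}\le c_2(nh)^{-1/2}. \label{variance}
\end{align}

1. Taylor's formula gives $\|K_h*f-f\|_1=O(h^\ell)$. So $r_n=O(h_n^\ell)$ by (\ref{biasvar}) and (\ref{variance}), and the second part of Theorem \ref{oracle} yields $e(\hat h)=O(h_n^\ell)$ almost surely. Now (\ref{large}) bounds $\hat h/h_n$ from above, and (\ref{small}) bounds it from below.

2. Using (\ref{large}) for $h\ge h_n$ and (\ref{small}) for $h\le h_n$, we see that $\inf_he(h)\ge c_3h_n^\ell$ for large $n$. Fix a smooth, compactly supported kernel $\tilde K$ of order greater than $\ell$, and enlarge $L$ such that $\tilde K\in\cK_L$. Taylor's formula and the continuity of translations in $L_1$ give $\|\tilde K_H*f-f\|_1=o(H^\ell)$ as $H\to0$. Take $H=Mh_n$ with a fixed $M$. By (\ref{mcd}), (\ref{biasvar}) and (\ref{variance}), almost surely
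$$\|\hat f_{\tilde K,H}-f\|_1+\sigma(H)\le\big(Cc_2M^{-1/2}+o(1)\big)h_n^\ell.$$
If $M$ is large enough, (\ref{converse}) thus gives $e(h)\le C\Delta(\hat f_{K,h})+e(h)/2$ for all $h$ and all large $n$. This proves the right-hand inequality. It also shows that eventually $\Delta(\hat f_{K,h})\ge2\Delta(f)$ for all $h$, so the left-hand inequality follows from Lemma \ref{basic}.
\end{proof}

\section{The taut string}

Since $\Delta$ does not refer to the form of the estimator, it can be applied to other families without change. We illustrate this with the taut string density estimator of \citet{DavKov04}, which is nonlinear in $P_n$. Their rules for the tube radius aim at the number of modes, whereas we aim at the $L_1$-error.

Let $n\ge2$ and $\lambda\ge1/n$. Consider the continuous functions $G$ that equal $0$ on $(-\infty,X_{(1)}]$, equal $1$ on $[X_{(n)},\infty)$ and satisfy $\|G-F_n\|_\infty\le\lambda$. The {\em taut string} $G_\lambda$ is the one with the shortest graph over $[X_{(1)},X_{(n)}]$, and its derivative $g_\lambda$ is the density estimate. By continuity, $F_n(x)-\lambda\le G_\lambda(x)\le F_n(x-)+\lambda$ for all $x$. We use the following standard properties \citep[cf.][Section 3.2]{DavKov04}. The function $G_\lambda$ is piecewise linear with knots only at observations. Inside $(X_{(1)},X_{(n)})$, its slope increases only at {\em upper contacts}, where $G_\lambda(x)=F_n(x-)+\lambda$, and decreases only at {\em lower contacts}, where $G_\lambda(x)=F_n(x)-\lambda$.

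\begin{theorem}\label{string}
There is a constant $C$, depending only on $a$ and $A$, such that for any distinct real numbers $X_1,\dots,X_n$:
\begin{enumerate}
\item $\|g_\lambda-g_{\lambda'}\|_1\le C\big(\Delta(g_\lambda)+\Delta(g_{\lambda'})+n^{-1/2}\big)$ for all $\lambda,\lambda'\ge1/n$.
\item If $\hat\lambda$ is chosen by the two-sided discrepancy principle, then for every density $f$,
$$\|g_{\hat\lambda}-f\|_1\le C\Big(\inf_{\lambda\ge1/n}\|g_\lambda-f\|_1+\Delta(f)+n^{-1/2}\Big).$$
\end{enumerate}
\end{theorem}
\begin{proof}
1. Let $t:=\lambda'-\lambda>0$ and $\Gamma:=G_{\lambda'}-G_\lambda$. Suppose that the slope of $\Gamma$ decreases at $x\in(X_{(1)},X_{(n)})$. Then $x$ is a lower contact of $G_{\lambda'}$, in which case $\Gamma(x)\le-t$, or an upper contact of $G_\lambda$, in which case $\Gamma(x)\le t$. If $\Gamma$ has a positive maximum, this applies to its leftmost maximizer. Hence $\Gamma\le t$, and by symmetry $\Gamma\ge-t$.

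Let $k\le n-2$ be the number of sign changes of the slope of $\Gamma$, ignoring segments of slope zero. For each sign change, take the right endpoint of the last segment with the old sign, and call these points $x_1<\dots<x_k$. If the old sign at $x_j$ is positive, the slope of $\Gamma$ decreases at $x_j$, and $\Gamma(x_j)>\min\Gamma\ge-t$. So $x_j$ is an upper contact of $G_\lambda$. If the old sign is negative, $x_j$ is a lower contact of $G_\lambda$ by the same argument. The two types alternate, and so $|\nu_{g_\lambda}((x_j,x_{j+1}])|\ge2\lambda-1/n\ge\lambda$.

Let $\cI$ be the partition with endpoints $x_1,\dots,x_k$. Then $s(\cI)\le u:=\sqrt{(k+1)/n}$, and $\Gamma$ is monotone on each $I\in\cI$. Condition (\ref{upper}) gives
\begin{align}
(k-1)\lambda&\le\Delta(g_\lambda)+Au, \label{contacts}\\
\|g_\lambda-g_{\lambda'}\|_1=\sum_{I\in\cI}|\nu_{g_\lambda}(I)-\nu_{g_{\lambda'}}(I)|&\le\Delta(g_\lambda)+\Delta(g_{\lambda'})+2Au. \nonumber
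\end{align}

It remains to bound $u$. Choose $\eta\in(0,1/4]$ with $16A\eta\le a\sqrt{\eta/2}$. If $\eta(k+1)<1$, then $u\le(\eta n)^{-1/2}$. Otherwise $k\ge3$, and $m:=\lceil\eta(k+1)\rceil$ satisfies $m\le4\eta(k-1)\le n$. Take a partition into $m$ intervals with at least $n/(2m)$ observations each. Its noise level is at least $\sqrt{m/(2n)}\ge u\sqrt{\eta/2}$, while $\bar d_I(g_\lambda)\le2\lambda$ for every interval $I$. By (\ref{lower}) and (\ref{contacts}),
$$au\sqrt{\eta/2}\le\Delta(g_\lambda)+2m\lambda\le(1+8\eta)\Delta(g_\lambda)+8A\eta u.$$
By the choice of $\eta$, this implies $u\le C\Delta(g_\lambda)$.

2. For every $\lambda$ we have $\Delta(g_{\hat\lambda})\le\Delta(g_\lambda)+n^{-1/2}$ and $\Delta(g_\lambda)\le\Delta(f)+\|g_\lambda-f\|_1$. Now apply the first part to $\hat\lambda$ and $\lambda$.
\end{proof}

For iid observations with density $f$, and with $a\le a_0$ and $A\ge A_0$, Theorem \ref{null} turns the second assertion into
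$$\E\|g_{\hat\lambda}-f\|_1\le C\Big(\E\inf_{\lambda\ge1/n}\|g_\lambda-f\|_1+n^{-1/2}\Big).$$
Here the infimum is inside the expectation, so the comparison is with the best radius for the sample at hand.

\section{Conclusions}

The inconsistency and the suboptimal rates of the rule (\ref{classical}) are not inherent in choosing a smoothing parameter from the residuals. A single distribution-free statistic, which compares the residuals with the noise level locally and from both sides, selects kernel and bandwidth within a constant factor of the optimal $L_1$-risk for every density. It also tunes the taut string, and it gives a lower confidence bound for the error of any estimator. The selected estimate is not required to pass a test of fixed level. It only has to violate the conditions as little as possible, and this is why the conflict between optimal bandwidths and confidence bands does not arise.

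The constants produced by our proofs, in particular $a_0$ and $A_0$, are far too conservative for practical use, and we make no claim about the performance for moderate sample sizes. Theorems \ref{determ} and \ref{string} hold for all $0<a\le1\le A$, however, and the distribution of $\Delta(f)$ can be simulated from uniform samples, so the two thresholds can be calibrated without knowledge of $f$. We do not know how small the factor in (\ref{main}) can be made by a rule of this kind, or whether there is a distribution-free analogue in higher dimensions.

\begin{thebibliography}{99}

\bibitem[Blanchard et~al.(2018)]{BlaHofRei18}
Blanchard, G., Hoffmann, M. and Rei\ss, M. (2018). Optimal adaptation for early stopping in statistical inverse problems. {\em SIAM/ASA J. Uncertain. Quantif.} 6, 1043--1075.

\bibitem[Celisse and Wahl(2021)]{CelWah21}
Celisse, A. and Wahl, M. (2021). Analyzing the discrepancy principle for kernelized spectral filter learning algorithms. {\em J. Mach. Learn. Res.} 22. arXiv:2004.08436.

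\bibitem[Davies(1995)]{Dav95}
Davies, P.~L. (1995). Data features. {\em Statist. Neerlandica} 49, 185--245.

\bibitem[Davies and Kovac(2004)]{DavKov04}
Davies, P.~L. and Kovac, A. (2004). Densities, spectral densities and modality. {\em Ann. Statist.} 32, 1093--1136.

\bibitem[Devroye(1989)]{Dev89}
Devroye, L. (1989). A universal lower bound for the kernel estimate. {\em Statist. Probab. Lett.} 8, 419--423.

\bibitem[Devroye and Gy\"orfi(1985)]{DevGyo85}
Devroye, L. and Gy\"orfi, L. (1985). {\em Nonparametric Density Estimation: The $L_1$ View}. Wiley, New York.

\bibitem[Devroye and Lugosi(1996)]{DevLug96}
Devroye, L. and Lugosi, G. (1996). A universally acceptable smoothing factor for kernel density estimates. {\em Ann. Statist.} 24, 2499--2512.

\bibitem[Devroye and Lugosi(1997)]{DevLug97}
Devroye, L. and Lugosi, G. (1997). Nonasymptotic universal smoothing factors, kernel complexity and Yatracos classes. {\em Ann. Statist.} 25, 2626--2637.

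\bibitem[Devroye and Lugosi(2001)]{DevLug01}
Devroye, L. and Lugosi, G. (2001). {\em Combinatorial Methods in Density Estimation}. Springer, New York.

\bibitem[Eggermont and LaRiccia(1996)]{EggLaR96}
Eggermont, P.~P.~B. and LaRiccia, V.~N. (1996). A simple and effective bandwidth selector for kernel density estimation. {\em Scand. J. Statist.} 23, 285--301.

\bibitem[Goldenshluger and Lepski(2011)]{GolLep11}
Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. {\em Ann. Statist.} 39, 1608--1632.

\bibitem[Hansen et~al.(2006)]{HanKilKje06}
Hansen, P.~C., Kilmer, M.~E. and Kjeldsen, R.~H. (2006). Exploiting residual information in the parameter choice for discrete ill-posed problems. {\em BIT} 46, 41--59.

\bibitem[Hjort and Walker(2001)]{HjoWal01}
Hjort, N.~L. and Walker, S.~G. (2001). A note on kernel density estimators with optimal bandwidths. {\em Statist. Probab. Lett.} 54, 153--159.

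\bibitem[Lacour et~al.(2017)]{LacMasRiv17}
Lacour, C., Massart, P. and Rivoirard, V. (2017). Estimator selection: a new method with applications to kernel density estimation. {\em Sankhy\=a A} 79, 298--335.

\bibitem[Li et~al.(2020)]{LiMunSieWal20}
Li, H., Munk, A., Sieling, H. and Walther, G. (2020). The essential histogram. {\em Biometrika} 107, 347--364.

\bibitem[McDiarmid(1989)]{McD89}
McDiarmid, C. (1989). On the method of bounded differences. In {\em Surveys in Combinatorics 1989}, 148--188. Cambridge University Press.

\bibitem[Mildenberger(2011)]{Mil11}
Mildenberger, T. (2011). The discrepancy principle for choosing bandwidths in kernel density estimation. arXiv:1104.2190.

\bibitem[Morozov(1966)]{Mor66}
Morozov, V.~A. (1966). On the solution of functional equations by the method of regularization. {\em Soviet Math. Dokl.} 7, 414--417.

\bibitem[Qian(1998)]{Qia98}
Qian, J. (1998). The $p$-variation of partial sum processes and the empirical process. {\em Ann. Probab.} 26, 1370--1383.

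\bibitem[Vapnik(1998)]{Vap98}
Vapnik, V.~N. (1998). {\em Statistical Learning Theory}. Wiley, New York.

\bibitem[Vapnik and Stefanyuk(1978)]{VapSte78}
Vapnik, V.~N. and Stefanyuk, A.~R. (1978). Nonparametric methods for restoring probability densities (in Russian). {\em Avtomat. i Telemekh.}, no.~8, 38--52.

\end{thebibliography}

\end{document}
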